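\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\par\noindent{\bf Proof:} }{\hfill$\blacksquare$\par\medskip}
\newcommand{\result}[1]{\medskip\noindent{\bf Result #1}}
\newcommand{\at}{\mathit{at}}
\newcommand{\up}{\mathit{up}}
\newcommand{\enval}{\mathit{enval}}

\begin{document}

\begin{center}
{\large\bf Verifying and Designing Teams of Simple Agents:\\
A Short Proof of Intractability}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{quote}
{\bf Abstract}: Automated tools for agent teams must check that a team does
its job and assemble teams from libraries of parts. In a synchronous grid
model, Wareham (2022) showed that team verification, controller design, and
team design with at least two types of agent have no polynomial-time algorithms
unless $P=NP$. This holds for single-state agents that never alter their
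environment, and for all larger fixed numbers of types, states and permitted
alterations. His proofs adapt three reductions from earlier papers. We obtain
all three results from one elementary construction on a grid with two rows, and
give self-contained proofs of the accompanying tractability and
inapproximability results. As in the original statements, sensing radius and
rule length are unrestricted.
\end{quote}

\section{Introduction}

A team of simple agents can behave in ways that are hard to predict.
Wareham \cite{War22} made this precise for three questions about finite-state
robots on a grid:
\begin{enumerate}
\item Does a given team accomplish a given task?
\item Can controllers for the task be assembled from a library of transitions?
\item Can a team for the task be chosen from a library of controllers?
\end{enumerate}
He showed that all three are $NP$-hard for every fixed number of controller
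types, states and permitted environmental changes. The only exception is the
third question for homogeneous teams, which is tractable under the polynomial
deadline that he imposes on both design problems.

The proofs in \cite{War22} modify earlier reductions and refer to the earlier
papers for their correctness. Verification uses a counter with four kinds of
robot, plus a fifth kind that evaluates a formula \cite{WV18a}. Controller
design uses an environment that checks dominating sets \cite{WV18a,WV18b}, with
a further subgrid to handle controllers with several states. Team design uses
robots that cross one row of the environment for each clause of a formula
\cite{WHVR23}. The companion study \cite{WV22} treats these problems for
construction tasks, and its library-design reductions also let the environment
check a candidate solution.

In this paper, one construction replaces the three. Robots display a truth
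assignment by standing in one of two rows. The goal can be entered only through
a transition whose trigger is the given Boolean formula. If the formula is
unsatisfiable, no team succeeds, whatever its states, controllers or running
time. It remains only to make the robots display a satisfying assignment when
there is one, which takes a few lines for each problem.

Several ingredients are borrowed. Storing an assignment in robot positions,
counting through the assignments, and having one robot evaluate the formula all
come from the verification proof of Wareham and Vardy \cite{WV18a}. Encoding an
assignment by a choice between two controllers comes from
\cite{WHVR23}.\footnote{We follow the accounts of \cite{WV18a,WV18b,WHVR23}
given in \cite{War22}. Encoding an assignment by the action chosen for each
observation is also familiar from memoryless policies \cite{Lit94}.} What we add
is that the evaluating robot makes all other checking machinery unnecessary in
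both design problems, and that the counter needs no carry robots.

\section{Methods}

We work in the model of \cite{War22}, which has four components.

\begin{itemize}
\item {\bf Environments}: An environment $E$ is a finite grid of $|E|$ squares.
Each square has a type from a set $E_T$, and some squares may be obstacles. The
square in column $i$ and row $j$ is $E_{i,j}$, with $E_{1,1}$ in the southwest
corner.

\item {\bf Robots}: A robot's controller has a finite set $Q$ of states, an
initial state, and transitions $(q,f,x,dir,q')$. A robot in state $q$ whose
trigger $f$ is true makes the modification $x$, moves according to
$dir\in\{goNorth,goSouth,goEast,goWest,stay\}$, and enters state $q'$. A
modification changes the type of a square at distance at most one, and $x=*$
means no modification.

A trigger is a propositional formula in predicates $\enval(e,(a,b))$, where
$|a|+|b|$ is at most the sensing radius $r$. This predicate tests whether the
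square at offset $(a,b)$ has type $e$ or, for $e=e_{robot}$, holds a robot.
Offset $(0,0)$ gives the type of the square under the robot. The default trigger
$*$ applies when no other trigger does.

\item {\bf Robot teams}: The members of a team $T$ occupy distinct squares and
act synchronously. A run fails if two robots try to occupy or modify the same
square, if a robot hits an obstacle or leaves the grid, or if a robot has
enabled transitions with conflicting effects.

\item {\bf Tasks}: A task is given by a target configuration that can be
recognized in polynomial time. A team performs the task if its run reaches the
target without failing. All our hardness proofs use the {\bf corner task}, whose
target is that some robot stands on the southeast corner of $E$.
\end{itemize}

Let $h$ be the number of different controllers in a team, $|Q|$ the largest
number of states in a controller, and $\#_{ec}$ the number of square-type
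changes allowed. In each problem below, the team must respect the bound
$\#_{ec}$.

\medskip\noindent
{\sc Team / environment verification} (TeamEnvVer)\\
{\em Input}: $E$, a team $T$, its initial positions, and $\#_{ec}$.\\
{\em Question}: Does $T$ perform the task?

\medskip\noindent
{\sc Controller design by library selection} (ContDesLS)\\
{\em Input}: $E$, a team size, initial positions, a library $L$ of transition
templates, and integers $r,|Q|,d,h,\#_{ec}$.\\
{\em Output}: A team with $h$ controllers that performs the task, or $\bot$ if
there is none. Each controller must have radius $r$, at most $|Q|$ states, and
at most $d$ transitions leaving each state. Each transition must be a template
from $L$ with its two states filled in.

\medskip\noindent
{\sc Team design by library selection} (TeamDesLS)\\
{\em Input}: $E$, a team size $|T|$, a region $E_I$ of $|T|$ squares, a library
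$L$ of controllers, and integers $h,\#_{ec}$.\\
{\em Output}: A team with $h$ controllers from $L$ that performs the task when
started on $E_I$, or $\bot$ if there is none.\footnote{The designer decides
which robot starts on which square, as in the proof of Result D in
\cite{War22}, where this choice encodes a truth assignment. The variant in
\cite{War19,WV22}, which requires success from every arrangement, is not
considered here.}

\medskip
The restricted problems ContDesLS$_{res}$ and TeamDesLS$_{res}$ also require
$(c_1,c_2)$-completability: the task must be finished within
$c_1(|E|+|Q|)^{c_2}$ steps. Here $c_1,c_2\ge1$ are any fixed constants;
\cite{War22} takes $c_1=10$ and $c_2=3$. We call a design problem $NP$-hard if
it is $NP$-hard to decide whether the output differs from $\bot$.

\section{Results}

We keep the lettering of \cite{War22}, to which Results A--E are due. The proofs
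are in the appendix. We begin with exact algorithms.

\result{A}: For all fixed $h\ge1$, $|Q|\ge1$ and $\#_{ec}\ge0$, TeamEnvVer is
$NP$-hard for the corner task.

\result{B}: For all fixed $h\ge1$, $|Q|\ge1$ and $\#_{ec}\ge0$,
ContDesLS$_{res}$ is $NP$-hard for the corner task.

\result{C}: For $h=1$ and arbitrary $|Q|$ and $\#_{ec}$, TeamDesLS$_{res}$ is
solvable in polynomial time for every task.

\result{D}: For all fixed $h\ge2$, $|Q|\ge1$ and $\#_{ec}\ge0$,
TeamDesLS$_{res}$ is $NP$-hard for the corner task.

\medskip\noindent
Hence the problems in Results A, B and D have no exact polynomial-time
algorithms unless $P=NP$. Results B and D include the case of
$(1,1)$-completability. All three hold whether $h$ and $|Q|$ are read as exact
values or as upper bounds.

We turn to three relaxed kinds of algorithm:
\begin{enumerate}
\item deterministic polynomial-time algorithms that err on only polynomially
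many inputs of each length;
\item randomized polynomial-time algorithms that are correct on each input with
probability at least $2/3$; and
\item randomized algorithms that never err and, on each input, halt within a
polynomial bound with probability at least $2/3$.
\end{enumerate}

\result{E}: If $P\ne NP$, none of the problems in Results A, B and D has an
algorithm of kind (1). If also $P=BPP$, none has an algorithm of kind (2) or
(3).\footnote{The polynomial error bound and the two conjectures are the ones
used in the proof of Result E in \cite{War22}.}

\medskip
Finally, a footnote in \cite{War22} observes that controller design is hard even
if robots do not sense one another. Our common construction does use such
sensing, so we recover this observation by a separate short argument. Results
A--E do not depend on it.

\result{B$'$}: Result B remains true when $r=0$ and the team has just $h$ robots.

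\section{Discussion}

The construction shows why the three problems are hard for the same reason. A
single trigger can test a formula against the positions of the other robots. The
problems differ only in what supplies the assignment: the passage of time, a
choice of transitions, or a choice of controllers. Additional states and
controller types cannot make an unsatisfiable trigger true, so they need no
gadgets of their own.

The sensing radius, trigger length and number of square-types in this
construction grow with the formula. Results A--E place no bound on these
quantities. The complexity of the problems under such bounds is a separate
question, for which we refer to the parameterized analyses in
\cite{War19,WHVR23,WV18a,WV22}.

\begin{thebibliography}{99}

\bibitem{GJ79} M.~R. Garey and D.~S. Johnson, {\em Computers and
Intractability}. W.~H. Freeman, 1979.

\bibitem{HW12} L.~A. Hemaspaandra and R.~Williams, ``An atypical survey of
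typical-case heuristic algorithms,'' {\em ACM SIGACT News}, 43(4):70--89, 2012.

\bibitem{Lit94} M.~L. Littman, ``Memoryless policies: Theoretical limitations
and practical results,'' in {\em From Animals to Animats 3}, MIT Press, 1994.

\bibitem{Sch86} U.~Sch\"oning, ``Complete sets and closeness to complexity
classes,'' {\em Mathematical Systems Theory}, 19:29--41, 1986.

\bibitem{War19} T.~Wareham, ``Designing robot teams for distributed
construction, repair, and maintenance,'' {\em ACM Transactions on Autonomous and
Adaptive Systems}, 14(1), Article 2, 2019.

\bibitem{War22} T.~Wareham, ``Creating teams of simple agents for specified
tasks: A computational complexity perspective,'' arXiv:2205.02061, 2022.

\bibitem{WHVR23} T.~Wareham, R.~de Haan, A.~Vardy, and I.~van Rooij, ``Swarm
control for distributed construction: A computational complexity perspective,''
{\em ACM Transactions on Human-Robot Interaction}, 12(1), Article 6, 2023.

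\bibitem{WV18a} T.~Wareham and A.~Vardy, ``Putting it together: The
computational complexity of designing robot controllers and environments for
distributed construction,'' {\em Swarm Intelligence}, 12(2):111--128, 2018.

\bibitem{WV18b} T.~Wareham and A.~Vardy, ``Viable algorithmic options for
designing reactive robot swarms,'' {\em ACM Transactions on Autonomous and
Adaptive Systems}, 13(1), Article 5, 2018.

\bibitem{WV22} T.~Wareham and A.~Vardy, ``Environmental sensing options for
robot teams: A computational complexity perspective,'' arXiv:2205.05034, 2022.

\end{thebibliography}

\appendix
\section{Proofs of Results}

The only outside fact needed for Results A--E is the $NP$-completeness of the
following problem \cite[Problem LO1]{GJ79}.

\medskip\noindent
{\sc Satisfiability} (SAT)\\
{\em Input}: A CNF formula $\varphi$ over variables $u_1,\dots,u_n$.\\
{\em Question}: Does some truth assignment satisfy $\varphi$?

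\medskip
Fix $h$, $s=|Q|$ and $\#_{ec}$. Given $\varphi$, put $m=n+h$ and $r=m$. The
environment has two rows, $m+1$ columns and no obstacles, and each square
$E_{i,j}$ has its own type $e_{i,j}$. There are $m$ robots, and robot $i$ starts
on $E_{i,1}$. Robots $1,\dots,n$ are {\em variable robots}, robot $m$ is the
{\em evaluator}, and the $h-1$ robots between them are {\em spares}.

At any time, the team {\em displays} the assignment in which $u_k$ is true
exactly when $E_{k,2}$ is occupied. In the following picture, $n=3$ and $h=2$,
the goal is marked $\star$, and the assignment displayed is (true, false, true).
\[
\begin{array}{|c|c|c|c|c|c|}
\hline
u_1 & & u_3 & \text{spare} & & \\ \hline
 & u_2 & & & \text{evaluator} & \star \\ \hline
\end{array}
\]
Write
\[
\at(i,j)=\enval(e_{i,j},(0,0)),\qquad
\up_{i,j}(k)=\enval(e_{robot},(k-i,\,2-j)).
\]
The first predicate says that the robot stands on $E_{i,j}$. For a robot
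standing there, the second is the displayed value of $u_k$.

A {\em rule} is a transition template with modification $*$, so it is given by a
trigger and a move. We use the following rules, where $1\le i<m$ in $North_i$,
and $1\le i\le n$ and $j\in\{1,2\}$ in $Flip_{i,j}$.
\[
\begin{array}{lll}
\text{Rule} & \text{Trigger} & \text{Move}\\ \hline
Gate & \at(m,1)\wedge\varphi\bigl(\up_{m,1}(1),\dots,\up_{m,1}(n)\bigr) & goEast\\
North_i & \at(i,1) & goNorth\\
Flip_{i,j} & \at(i,j)\wedge\bigwedge_{k<i}\up_{i,j}(k) & \text{to the other row}\\
Wait & * & stay
\end{array}
\]
No rule modifies the environment, so the bound $\#_{ec}$ is always met.

For a set $R$ of rules, let $K(R)$ be the controller with states
$q_0,\dots,q_{s-1}$ in which every rule of $R\cup\{Gate,Wait\}$ leads from each
$q_a$ to $q_{(a+1)\bmod s}$. Its moves do not depend on its state. The
{\em standard controllers} are
\[
K_{count}=K(\text{all rules }Flip_{i,j}),\qquad
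K_X=K(\{North_i:i\in X\})
\]
for $X\subseteq\{1,\dots,m-1\}$.

In every team that we exhibit, spare $i$ (where $n<i<m$) runs
$S_i=K_{\{1,\dots,i\}}$. The spares serve only to bring the number of
controllers up to $h$. Note that $S_i$ moves north from $E_{i,1}$, whereas
$S_{i'}$ for $i'<i$, $K_{count}$, and $K_X$ for $X\subseteq\{1,\dots,n\}$ all
stay there. So the spares contribute $h-1$ controllers that differ in behaviour
from each other and from $K_{count}$ and these $K_X$.

\begin{lemma}\label{gate}
Let $T$ be a team placed as above, all of whose transitions are instances of the
rules above.
\begin{enumerate}
\item[(a)] If $\varphi$ is unsatisfiable, $T$ does not perform the corner task.
\item[(b)] If all controllers in $T$ are standard, the run never fails. If,
moreover, $T$ displays a satisfying assignment at time $t$, it performs the
corner task by time $t+1$.
\end{enumerate}
\end{lemma}

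\begin{proof}
(a) Only $Gate$ changes a robot's column, and its trigger is never true. No
robot starts in column $m+1$, so none reaches it.

(b) A standard controller has at most one non-default rule for each square, so
each robot executes exactly one transition per step. Robot $i<m$ remains on the
two squares of column $i$. The evaluator waits on $E_{m,1}$ until the displayed
assignment satisfies $\varphi$, then steps onto the corner and stays there. Thus
no robot collides or leaves the grid.
\end{proof}

Each of the next three reductions clearly takes polynomial time. By
Lemma~\ref{gate}(a), each maps unsatisfiable formulas to negative instances. By
Lemma~\ref{gate}(b), it is then enough to show that, for satisfiable $\varphi$,
a permitted team of standard controllers displays a satisfying assignment.

\result{A} (verification).
\begin{proof}
Give $K_{count}$ to the variable robots and the evaluator. With the spares, the
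team has $h$ controllers. In each step, variable robot $i$ changes rows exactly
when robots $1,\dots,i-1$ are all in row 2. This is the rule for adding one to
an $n$-bit binary number whose lowest bit is $u_1$. Hence at time $t$ the team
displays $t\bmod 2^n$, and every assignment eventually appears.
\end{proof}

\result{B} (controller design).
\begin{proof}
Take $L=\{Gate,Wait,North_1,\dots,North_{m-1}\}$ and $d=m+1$. Let
$X\subseteq\{1,\dots,n\}$ index the true variables of a satisfying assignment,
and give $K_X$ to the variable robots and the evaluator. With the spares, this
is a permitted team with $h$ controllers. It displays the assignment at time 1
and so finishes by time $2\le|E|+|Q|$.
\end{proof}

\result{C} (homogeneous team design).
\begin{proof}
We use the enumeration of \cite{War19,War22}. Each controller in $L$ determines
one team filling $E_I$. Simulate each of these $|L|$ teams for at most
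$c_1(|E|+|Q|)^{c_2}$ steps, abandoning a team if its run fails or makes more
than $\#_{ec}$ changes. Test for the target initially and after every step.
Output the first team that reaches it, or $\bot$ if none does. There are
polynomially many steps and tests, and each takes polynomial time.
\end{proof}

\result{D} (heterogeneous team design).
\begin{proof}
Let $E_I$ consist of the $m$ starting squares, and take the library
$L=\{K_\emptyset,S_{n+1},\dots,S_{m-1}\}$ of size $h$. It contains $S_{n+1}$
because $h\ge2$. Given a satisfying assignment, give variable robot $i$ the
controller $S_{n+1}$ if $u_i$ is true and $K_\emptyset$ otherwise. Give the
evaluator $K_\emptyset$. With the spares, all $h$ controllers are used. The team
displays the assignment at time 1 and so finishes by time $2\le|E|+|Q|$.
\end{proof}

For algorithms of kind (1), \cite{War22} invokes a general result on sparse sets
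\cite[Corollary 2.2]{HW12}. Our instances can be padded, so a direct majority
vote suffices. The use of padding for this purpose goes back to Sch\"oning
\cite{Sch86}.

\result{E} (relaxed algorithms).
\begin{proof}
For the design problems, read any output other than $\bot$ as ``yes''. This
creates no new errors.

Suppose there is an algorithm of kind (1), and let $\varphi$ have length $\ell$.
Append $\ell$ clauses to $\varphi$, each written either as $(u_1\vee\neg u_1)$
or as $(\neg u_1\vee u_1)$. This gives $2^\ell$ formulas equivalent to
$\varphi$. Since $Gate$ spells out the formula, the reduction maps them to
$2^\ell$ distinct instances, all of size polynomial in $\ell$. The algorithm
therefore errs on at most $p(\ell)$ of them, for some fixed polynomial $p$. For
all large $\ell$ we have $2^\ell\ge2p(\ell)+1$, so we can run it on the first
$2p(\ell)+1$ instances and return the majority answer. This decides SAT in
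polynomial time, giving $P=NP$.

An algorithm of kind (3) becomes one of kind (2) when it is stopped at its
polynomial bound. An algorithm of kind (2), composed with the reduction, puts
SAT in $BPP$. If $P=BPP$, this again gives $P=NP$.
\end{proof}

This completes the proofs of Results A--E. For the supplementary Result B$'$ we
use a second $NP$-complete problem \cite[Problem SP2]{GJ79}.

\medskip\noindent
{\sc Exact cover by 3-sets}\\
{\em Input}: A set $U=\{u_1,\dots,u_{3k}\}$, where we may assume $k\ge2$, and a
family $C$ of three-element subsets of $U$.\\
{\em Question}: Do some $k$ members of $C$ cover $U$? (They are then disjoint.)

\medskip\noindent
As in \cite{WV18b,War22}, a limit on transitions bounds the size of a cover. We
handle multiple states by interleaving $s$ copies of the instance.

\result{B$'$} (controller design with $r=0$).
\begin{proof}
Take $h$ rows and $3ks+1$ columns, with a separate type for every square and one
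robot on each square of column 1. Label the first $3ks$ squares of row 1, from
west to east, by
\[
(u_1,0),\dots,(u_1,s-1),\ (u_2,0),\dots,(u_2,s-1),\ \dots,\ (u_{3k},s-1).
\]
For $c\in C$ and $0\le a<s$, let the rule $R_{c,a}$ move east from the three
squares labelled $(u,a)$ with $u\in c$. For $2\le j\le h$, let the rule $R_j$
move east from $E_{1,j}$. The library consists of these rules and $Wait$. Set
$r=0$ and $d=k$.

Suppose $C'$ is a cover of size $k$. In state $q_a$, give the robot in row 1 the
rules $R_{c,a}$ for $c\in C'$, each leading to $q_{(a+1)\bmod s}$. Starting in
$q_0$, it reaches each square $(u,a)$ in state $q_a$, where exactly one
transition is enabled. It thus reaches the corner in $3ks<|E|$ steps. Give the
robot in row $j\ge2$ the rules $R_j$ and $Wait$ in every state. The $h$
controllers are different, and the robots never meet.

Conversely, suppose some permitted team succeeds. No rule changes a robot's row,
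so the robot in row 1 moves east from every labelled square. Hence, for each
$a$, the sets $c$ for which its controller contains an instance of $R_{c,a}$
cover $U$. The controller has at most $sk$ transitions in all, so one of these
$s$ covers has at most $k$ members.
\end{proof}

\end{document}
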